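\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\sas}{\mathrm{S}\alpha\mathrm{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bx}{\mathrm{Box}}

\title{A short proof of the limit theorem behind the block maxima test for the length of memory of stationary symmetric stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya and Roy proved that two block maxima of a stationary symmetric $\alpha$-stable random field generated by a non-conservative $\Z^d$-action converge, after scaling, to independent Fr\'echet variables. We give a short proof that assumes no earlier limit theorem for maxima. A union bound replaces each value of the field by the largest term of its Poisson series. The joint distribution function then becomes explicit, and its exponent is squeezed between two bounds with the same limit. The kernel is not truncated, and the blocks need only be disjoint.

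\medskip\noindent
\emph{Keywords:} Long range dependence; stationary $\sas$ random field; nonsingular group action; block maxima; Poisson series.

\noindent
\emph{Mathematics Subject Classification:} Primary 60G60, 60G70, 60G52; Secondary 37A40.
\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

Fix $0<\alpha<2$ and $d\ge1$. Throughout, $\X=\{X(t):t\in\Z^d\}$ is a stationary \emph{symmetric $\alpha$-stable} ($\sas$) random field: shifts of the index preserve its law, and finite linear combinations of its values have $\sas$ distributions.

Since the variance is infinite, correlations cannot measure the memory of $\X$. Samorodnitsky \cite{Sam04} proposed using the growth of the maxima instead, and tied this growth to the representation found by Rosi\'nski \cite{Ros95,Ros00}:
\begin{equation}\label{eq:rep}
\X\stackrel{d}{=}\Big\{\int_\bbe f_t\dd M\Big\}_{t\in\Z^d},\qquad
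f_t=c_t\,w_t^{1/\alpha}\,f\circ\phi_t,\qquad
w_t=\frac{\mathrm{d}(m\circ\phi_t)}{\mathrm{d}m}.
\end{equation}
Here $\{\phi_t\}$ is a nonsingular $\Z^d$-action on a $\sigma$-finite standard Borel space $(\bbe,m)$, $\{c_t\}$ is a $\pm1$-valued cocycle, $f\in L^\alpha(m)$, and $M$ is an $\sas$ random measure with control measure $m$. In other words, a finite sum $\sum_t\theta_tX(t)$ satisfies
\begin{equation}\label{eq:chf}
\EE\exp\Big(\mathrm{i}\sum_t\theta_tX(t)\Big)=\exp\Big(-\int_\bbe\Big|\sum_t\theta_tf_t\Big|^\alpha\dd m\Big).
\end{equation}
As usual, the supports of the $f_t$ are taken to cover $\bbe$. Put $h_t=|f_t|^\alpha$. The chain rule and a change of variables give
\begin{equation}\label{eq:shift}
h_{s+t}=w_s\cdot(h_t\circ\phi_s)\ \text{ a.e.},\qquad
\int_\bbe w_s\cdot(\psi\circ\phi_s)\dd m=\int_\bbe\psi\dd m\quad(\psi\ge0).
\end{equation}
In particular, $\int h_t\dd m$ does not depend on $t$.

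A set is \emph{wandering} if its images under the maps $\phi_t$ are pairwise disjoint. The Hopf decomposition \cite[Proposition 1.6.1]{Aar} splits $\bbe$ into two invariant sets. In the \emph{conservative} part $\C$ every wandering set is null, while the \emph{dissipative} part $\D$ is the union of the images of one wandering set. Integration over $\C$ and $\D$ writes $\X$ as a sum of independent fields $\X^\C+\X^\D$, and $\X^\D$ is a mixed moving average \cite[Theorem 3.3 and Corollary 3.4]{RS}. This means that, without changing the law of $\X$, we may and do take
\begin{equation}\label{eq:mma}
\D=W\times\Z^d,\qquad \phi_t(u,v)=(u,v-t),\qquad f_t(u,v)=f(u,v-t)\quad\text{for }(u,v)\in\D,
\end{equation}
where $m$ restricted to $\D$ is the product of a $\sigma$-finite measure $\nu$ on $W$ and counting measure. Define
\begin{equation}\label{eq:const}
K_\X^\alpha=\int_W\sup_{v\in\Z^d}|f(u,v)|^\alpha\,\nu(\mathrm{d}u),\qquad
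C_\alpha=\Big(\int_0^\infty x^{-\alpha}\sin x\dd x\Big)^{-1}.
\end{equation}
The constant $K_\X$ is finite. It is positive exactly when the action is not conservative, that is, when $m(\D)>0$.

Let $\Bx(n)=\{-n,\dots,n\}^d$ and $M_n=\max_{t\in\Bx(n)}|X(t)|$. It was shown in \cite{Sam04} for $d=1$, and in \cite[Theorem 4.3]{RS} for all $d$, that $(2n+1)^{-d/\alpha}M_n$ has a Fr\'echet limit in the non-conservative case and tends to zero in the conservative case. Bhattacharya and Roy \cite{BR} turned this dichotomy into a test for long memory. Their main result, Theorem~\ref{thm:null} below, gives the joint limit of two block maxima.

Their proof has two layers. The first is the one-block theorem just quoted. It requires separate arguments for the growth of $\int\max_{t\in\Bx(n)}h_t\dd m$ on $\C$ and on $\D$ \cite[Proposition 4.1]{RS}, followed by the analysis of a series whose sampling law changes with $n$. In the second layer, $\X^\C$ is discarded and the kernel is truncated so that distant blocks become independent. The one-block theorem is then applied to the truncated field and to the remainder, and two limits are interchanged. This suggests a question: \emph{can the joint limit be computed directly?} We do so with two elementary lemmas, which replace both layers. Beyond the description of the model given above, we use only standard facts about Poisson processes and sums with random signs.

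The tools have a history. The Poisson series, and the fact that one term governs its tail, are classical \cite[Sections 1.4 and 3.10]{ST}. Reduction to the large terms underlies \cite{Sam04} and the point process limits in \cite{ResS,Roy10}. The field of largest terms is a max-stable field in the form of de Haan \cite{dH}; for its association with $\X$, see \cite{Kab,WS}. Sorting spectral functions by the position of their first maximum is an instance of the anchoring of Basrak and Planini\'c \cite{BP}; see also \cite{DK}. The work closest to our Lemma~\ref{lem:peak} is that of Hashorva \cite[(3.1) and Theorem 3.6]{Has}, who expresses the distribution functions and the extremal index of a max-stable field through first maxima. Moving each site to the origin and neglecting the boundary of the block is also a step in \cite[Proposition 4.1]{RS}. Our contribution is the way these tools are combined. The main point is that first maxima give the lower bound \eqref{eq:lower}, which holds for arbitrary weights with no error term and makes a separate proof of independence unnecessary.

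Section~\ref{sec:test} states the results, Section~\ref{sec:ex} illustrates the role of first maxima, and Section~\ref{sec:proofs} contains the proofs.

\section{The Limit Theorem and the Test Based on Block Maxima}\label{sec:test}

Fix $0<\varrho<1$, write $q_n=[n^\varrho]$ and $e_1=(1,0,\dots,0)$, and consider the blocks
\[
A_{n,1}=\Bx(n),\qquad A_{n,2}=(2n+q_n)e_1+\Bx(q_n),\qquad n\ge1.
\]
They are disjoint, because the first coordinate is at most $n$ on $A_{n,1}$ and at least $2n$ on $A_{n,2}$. The scaled maxima and the test statistic of \cite{BR} are
\[
U_n=|A_{n,1}|^{-1/\alpha}\max_{t\in A_{n,1}}|X(t)|,\qquad
V_n=|A_{n,2}|^{-1/\alpha}\max_{t\in A_{n,2}}|X(t)|,\qquad
T_n=\frac{U_n}{V_n}.
\]

\begin{thm}[Bhattacharya and Roy \cite{BR}]\label{thm:null}
If $\X$ is generated by a non-conservative action, then $(U_n,V_n)\Rightarrow(Y_1,Y_2)$, where $Y_1$ and $Y_2$ are independent and positive, with
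\[
\PP(Y_j\le y)=\exp\big(-C_\alpha K_\X^\alpha\,y^{-\alpha}\big),\qquad y>0,\quad j=1,2.
\]
\end{thm}

\begin{cor}[\cite{BR}]\label{cor:null}
In the same setting, $\PP(T_n\le z)\to(1+z^{-\alpha})^{-1}$ for every $z>0$.
\end{cor}

\begin{proof}
By continuous mapping, $T_n\Rightarrow Y_1/Y_2$. The variables $Y_1^{-\alpha}$ and $Y_2^{-\alpha}$ are independent exponentials with the same rate, so $\PP(Y_1/Y_2\le z)=\PP(Y_2^{-\alpha}\le z^\alpha Y_1^{-\alpha})=z^\alpha/(1+z^\alpha)$.
\end{proof}

Rejecting the hypothesis of a non-conservative action when $T_n<(\beta/(1-\beta))^{1/\alpha}$ is therefore a test of asymptotic level $\beta$.

\begin{remark}\label{rem:general}
Our proof uses only two properties of the blocks. They are disjoint, and each of the two sequences satisfies F{\o}lner's condition
\begin{equation}\label{eq:folner}
\frac{|\{s\in A_n:\ s+\Bx(L)\not\subset A_n\}|}{|A_n|}\longrightarrow0\qquad\text{for every fixed }L.
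\end{equation}
It applies without change to any fixed number of disjoint blocks satisfying \eqref{eq:folner}, whatever their relative sizes, and even if they touch. It also allows $K_\X=0$, in which case the limit is zero. Thus both halves of the dichotomy for $M_n$ are recovered along the way.
\end{remark}

For completeness we include the consistency result of \cite{BR}. Its proof was already short, and we claim no improvement on it.

\begin{thm}[\cite{BR}]\label{thm:alt}
Let $\X$ be generated by a conservative action. Let $d_n=n^{d/\alpha-\eta}\ell(n)$, where $0<\eta\le d/\alpha$ and $\ell$ is positive and slowly varying. If $\{M_n/d_n\}$ and $\{d_n/M_n\}$ are tight, then $T_n\to0$ in probability.
\end{thm}

\section{Two Illustrative Examples}\label{sec:ex}

The proof assigns a point $x\in\bbe$ to the lexicographically first site at which $t\mapsto h_t(x)$ is largest, if such a site exists. The integral of $h_0$ over the points assigned to the origin turns out to be $K_\X^\alpha$. In both examples, $\bbe=\Z$ carries counting measure and the variables $Z(x)=M(\{x\})$ are i.i.d.

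\begin{example}
Let $d=1$ and $X(t)=Z(t)+Z(t+1)$. The function $t\mapsto h_t(x)$ equals $1$ at $x-1$ and $x$, and vanishes elsewhere. Hence $x$ is assigned to $x-1$. Each site receives exactly one point, and $K_\X^\alpha=1$. Breaking the tie prevents one large innovation from being counted twice.
\end{example}

\begin{example}
Let $d=3$ and $X(t)=Z(t_1-t_2)$, one of the conservative fields simulated in \cite{BR}. The function $t\mapsto h_t(x)$ is largest on the whole plane $t_1-t_2=x$, which has no first site. No point is assigned to the origin, in agreement with $K_\X=0$.
\end{example}

\section{Proofs of Theorems \ref{thm:null} and \ref{thm:alt}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:null}}

We begin by recalling the Poisson series for $\X$. Let $\{(r_i,x_i)\}$ be a Poisson process on $(0,\infty)\times\bbe$ with mean measure $C_\alpha\alpha r^{-\alpha-1}\dd r\,m(\mathrm{d}x)$, and let $\{\varepsilon_i\}$ be i.i.d.\ fair signs independent of it. For $\psi\in L^\alpha(m)$, the nonzero numbers $r_i|\psi(x_i)|$ form a Poisson process on $(0,\infty)$ with
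\begin{equation}\label{eq:count}
\EE\,\#\{i:r_i|\psi(x_i)|>y\}=C_\alpha\,y^{-\alpha}\int_\bbe|\psi|^\alpha\dd m,\qquad y>0.
\end{equation}
Since $\alpha<2$, their squares are a.s.\ summable, so $\sum_i\varepsilon_ir_i\psi(x_i)$ converges a.s. Averaging over the signs and then over the Poisson process gives
\begin{align*}
\EE\exp\Big(\mathrm{i}\sum_i\varepsilon_ir_i\psi(x_i)\Big)
&=\EE\prod_i\cos\big(r_i\psi(x_i)\big)\\
&=\exp\Big(-C_\alpha\int_0^\infty(1-\cos r)\,\alpha r^{-\alpha-1}\dd r\int_\bbe|\psi|^\alpha\dd m\Big).
\end{align*}
The integral in $r$ equals $1/C_\alpha$, by parts. In view of \eqref{eq:chf}, we may therefore realize the whole field, together with its largest terms, as
\[
X(t)=\sum_i\varepsilon_ir_if_t(x_i),\qquad X^*(t)=\max_i r_i|f_t(x_i)|,\qquad t\in\Z^d.
\]

\begin{lem}\label{lem:jump}
If $A_n\subset\Z^d$ are finite sets with $|A_n|\to\infty$, then
\[
|A_n|^{-1/\alpha}\max_{t\in A_n}\big||X(t)|-X^*(t)\big|\longrightarrow0\quad\text{in probability}.
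\]
\end{lem}

\begin{proof}
Fix $t$ and $0<b\le y$, and put $c=C_\alpha\int h_0\dd m$. In the series for $X(t)$, let $N$ count the terms of modulus greater than $b$, and let $R$ be the sum of the other terms. By \eqref{eq:count}, $N$ is Poisson with mean $cb^{-\alpha}$. By \eqref{eq:count} and the orthogonality of the signs,
\[
\EE R^2=c\int_0^b r^2\,\alpha r^{-\alpha-1}\dd r=\frac{c\alpha}{2-\alpha}\,b^{2-\alpha}.
\]
Write $\Delta_t=\big||X(t)|-X^*(t)\big|$. If $N=1$, then $\Delta_t\le|R|$. If $N=0$, then $\Delta_t\le\max(|R|,b)$. Consequently,
\[
\PP(\Delta_t>y)\le\PP(N\ge2)+\PP(|R|>y)\le c^2b^{-2\alpha}+\frac{c\alpha}{2-\alpha}\,\frac{b^{2-\alpha}}{y^2}.
\]
For $y\ge1$ choose $b=y^{2/3}$. Then, uniformly in $t$,
\[
y^\alpha\,\PP(\Delta_t>y)\le c^2y^{-\alpha/3}+\frac{c\alpha}{2-\alpha}\,y^{-(2-\alpha)/3}\longrightarrow0\qquad(y\to\infty).
\]
Given $\epsilon>0$, take $y=\epsilon|A_n|^{1/\alpha}$ and sum over the $|A_n|=\epsilon^{-\alpha}y^\alpha$ sites of $A_n$.
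\end{proof}

The second lemma is deterministic.

\begin{lem}\label{lem:peak}
For all weights $a_t\ge0$, finitely many of them nonzero,
\begin{equation}\label{eq:lower}
\int_\bbe\max_t a_th_t\dd m\ \ge\ K_\X^\alpha\sum_ta_t.
\end{equation}
For nonempty finite sets $A_n$ satisfying \eqref{eq:folner},
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1{|A_n|}\int_\bbe\max_{t\in A_n}h_t\dd m\ \le\ K_\X^\alpha.
\end{equation}
\end{lem}

\begin{proof}
Let $\prec$ be the lexicographic order on $\Z^d$, which is translation invariant. For $s\in A\subset\Z^d$, let $Q(s,A)$ be the set of points whose first maximum on $A$ occurs at $s$:
\[
Q(s,A)=\{x\in\bbe:\ h_s(x)\ge h_t(x)\text{ for all }t\in A,\text{ strictly when }t\prec s\}.
\]
For fixed $A$ these sets are disjoint, and they partition $\bbe$ if $A$ is finite. For $A\ni0$ put $\kappa(A)=\int_{Q(0,A)}h_0\dd m$, which decreases as $A$ grows. By \eqref{eq:shift} and the positivity of $w_s$,
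\begin{equation}\label{eq:move}
Q(s,A)=\phi_s^{-1}Q(0,A-s)\ \text{ mod }m,\qquad\text{and hence}\qquad\int_{Q(s,A)}h_s\dd m=\kappa(A-s).
\end{equation}

We first show that $\kappa(\Z^d)=K_\X^\alpha$. By \eqref{eq:move} and disjointness, $Q(0,\Z^d)$ is wandering up to a null set, so its intersection with $\C$ is null. By \eqref{eq:mma}, a point $(u,v)\in\D$ lies in $Q(0,\Z^d)$ exactly when $v$ is the last maximizer of $|f(u,\cdot)|^\alpha$. For $\nu$-a.e.\ $u$ this function is summable, so it either vanishes identically or has exactly one last maximizer. Summing over $v$ and integrating over $u$ gives the expression for $K_\X^\alpha$ in \eqref{eq:const}.

To obtain \eqref{eq:lower}, integrate over the disjoint sets $Q(s,\Z^d)$ only:
\[
\int_\bbe\max_ta_th_t\dd m\ge\sum_sa_s\int_{Q(s,\Z^d)}h_s\dd m=\kappa(\Z^d)\sum_sa_s.
\]
To obtain \eqref{eq:upper}, integrate over the partition $\{Q(s,A_n):s\in A_n\}$:
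\[
\int_\bbe\max_{t\in A_n}h_t\dd m=\sum_{s\in A_n}\kappa(A_n-s).
\]
Every summand is at most $\int h_0\dd m$, and those with $s+\Bx(L)\subset A_n$ are at most $\kappa(\Bx(L))$. By \eqref{eq:folner}, the left side of \eqref{eq:upper} is thus at most $\kappa(\Bx(L))$. Finally, $Q(0,\Bx(L))\downarrow Q(0,\Z^d)$, so $\kappa(\Bx(L))\downarrow\kappa(\Z^d)$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Define $U_n^*$ and $V_n^*$ like $U_n$ and $V_n$, with $X^*(t)$ in place of $|X(t)|$. By Lemma~\ref{lem:jump}, $(U_n-U_n^*,V_n-V_n^*)\to0$ in probability, so it suffices to find the limit of $(U_n^*,V_n^*)$.

Fix $y_1,y_2>0$. As the blocks are disjoint, we can set $a_t=y_j^{-\alpha}/|A_{n,j}|$ for $t\in A_{n,j}$, $j=1,2$, and $a_t=0$ elsewhere. Let $H_n=\max_ta_th_t$. The event $\{U_n^*\le y_1,\,V_n^*\le y_2\}$ occurs exactly when no Poisson point has $r_i^\alpha H_n(x_i)>1$. By \eqref{eq:count} with $\psi=H_n^{1/\alpha}$,
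\[
\PP(U_n^*\le y_1,\,V_n^*\le y_2)=\exp\Big(-C_\alpha\int_\bbe H_n\dd m\Big).
\]
Using \eqref{eq:lower} on the left, and bounding a maximum by a sum on the right,
\[
K_\X^\alpha\,(y_1^{-\alpha}+y_2^{-\alpha})\ \le\ \int_\bbe H_n\dd m\ \le\ \sum_{j=1}^2\frac{y_j^{-\alpha}}{|A_{n,j}|}\int_\bbe\max_{t\in A_{n,j}}h_t\dd m.
\]
Both blocks are cubes whose sides tend to infinity, so they satisfy \eqref{eq:folner}. By \eqref{eq:upper}, the limit superior of the right side is at most the left side. Therefore
\[
\PP(U_n^*\le y_1,\,V_n^*\le y_2)\longrightarrow\exp\big(-C_\alpha K_\X^\alpha y_1^{-\alpha}\big)\exp\big(-C_\alpha K_\X^\alpha y_2^{-\alpha}\big),
\]
which is the distribution function of $(Y_1,Y_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alt}}

We follow \cite{BR}. By stationarity, $M_n'=\max_{t\in A_{n,2}}|X(t)|$ has the law of $M_{q_n}$. In the product
\[
T_n=\frac{M_n}{d_n}\cdot\frac{d_{q_n}}{M_n'}\cdot\frac{d_n\,(2q_n+1)^{d/\alpha}}{d_{q_n}\,(2n+1)^{d/\alpha}},
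\]
the first two factors are thus tight. Since $\log\ell(n)=o(\log n)$, the third equals $n^{-\eta(1-\varrho)+o(1)}$ and tends to zero. \qed

\end{document}
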